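# Generalized assignment at optimal cost with makespan below $2T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized assignment problem, placing job $j$ on machine $i$ takes time $p_{ij}$ and costs $c_{ij}$. Shmoys and Tardos showed that if some schedule on the $m$ machines has cost at most $C$ and makespan at most $T$, then one of cost at most $C$ and makespan at most $2T$ can be found in polynomial time. We lower the factor 2 without giving up any cost. For every fixed $k$ and all $m\ge 4k$, a deterministic polynomial-time algorithm achieves cost at most $C$ and makespan at most $(2-k/m)T$, for arbitrary costs and processing times.

The gain is much larger when few machines are mixed. For fixed $\delta>0$, call a machine *mixed* if it has a processing time in $(\frac34T,T]$, and its processing times in $[0,\frac12T]$ are neither all equal nor all at most $m^{-\delta}T$. With $r$ mixed machines, a zero-error randomized algorithm achieves cost at most $C$ and makespan at most $(2-m^{-\delta}/(4r+4))T$ in expected polynomial time. If each machine has at most two distinct processing times, then $r=0$.

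*Key words:* Approximation algorithms, generalized assignment problem, unrelated parallel machines, cost-preserving rounding.

## 1. Introduction

We are given $n$ jobs and $m$ machines, where $m$ is part of the input. A schedule places each job on one machine. Placing job $j$ on machine $i$ adds $p_{ij}\ge0$ to the *load* of that machine and $c_{ij}$ to the cost. Costs may have either sign. The *makespan* is the largest load. Given $C$ and $T$, call a schedule *feasible* if its cost is at most $C$ and its makespan is at most $T$. Individual bounds $T_i$ reduce to a common bound by scaling.

Lenstra, Shmoys and Tardos [9] showed how to reach makespan $2T$ when there are no costs, and Shmoys and Tardos [13] reached makespan $2T$ at cost $C$. Without costs, Shchepin and Vakhania [12] lowered the factor to $2-1/m$. Bamas, Lindermayr, Megow, Rohwedder and Schlöter [3] obtained $2-n^{-\delta}$ when there are no costs and the whole instance has only two finite processing times. Schwartz and Yeheskel [11] trade cost against makespan in the special case of graph balancing. We know of no published factor below 2 for the general problem at cost $C$.

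Such a factor cannot come from rounding the linear relaxation of [13], even with two machines. Let $T=1$. One job must run on the first machine, where it takes time $1-\gamma$ and costs 0. A second job takes time 1 on either machine, and costs 0 on the first and 1 on the second. The relaxation has a solution of cost $1-\gamma$, but the only schedule within this budget has makespan $2-\gamma$.

We prove two results. Section 2 gives the factor $2-k/m$ at cost $C$, for any fixed $k$ and every instance with $m\ge4k$. For $k\ge2$ this is below the factor of [12] as well. Section 3 gives the factor $2-m^{-\delta}/(4r+4)$ at cost $C$, by a randomized algorithm, where $r$ is the number of mixed machines. The case $r=0$ extends the bound of [3] to costs and to a wider class of processing times.

Both algorithms finish with the matching construction of [13], after making sure that every machine that might receive a long job has a little spare room. The first uses linear programming duality to guide a small search. The second uses a linear program indexed by short sequences of machines, a device due to Bateni, Charikar and Guruswami [4] and Chakrabarty, Chuzhoy and Khanna [5]. It also uses the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan [7]. Rohwedder, Rouhani and Wennmann [10] combined such rounding with [13] to preserve costs in max-min allocation with identical valuations. Our second algorithm has two further ingredients. It draws two independent roundings and uses each to make room for the large jobs of the other. It also adds a deterministic correction at every stage, which keeps the expected cost within the budget.

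The gain has to vanish as instances grow. Azar, Panigrahi and Vardi [2] show that, under the Almost-Exponential Time Hypothesis, no constant factor below 2 is attainable in polynomial time, even without costs and with two processing times. Our results leave two gaps. We do not obtain a gain of $m^{-\delta}$ for arbitrary processing times. Nor do we improve the additive bound $T+\max p_{ij}$ of [13] when all processing times are small compared with $T$.

## 2. The main result

In this section and the next, we scale so that $T=1$ and delete all pairs $(i,j)$ with $p_{ij}>1$. A pair is *short* if $p_{ij}\le\frac12$, and *long* if $p_{ij}>\frac34$. A *fractional assignment* is a vector $x\ge0$ on the remaining pairs with $\sum_i x_{ij}=1$ for each job $j$. Its cost is $c(x)=\sum c_{ij}x_{ij}$. Every feasible schedule is a fractional assignment that satisfies

$$
\begin{aligned}
\mathrm{LP}\colon\quad & c(x)\le C,\\
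&\sum_j p_{ij}x_{ij}\le 1 &&\text{for } i=1,\dots,m,\\
&\sum_{j:\,p_{ij}>1/2}x_{ij}\le 1 &&\text{for } i=1,\dots,m.
\end{aligned}
$$

The last constraints are familiar from graph balancing [6].

**Theorem 2.1.** *For every integer $k$ with $1\le k\le m$, there is a deterministic algorithm that either proves that no feasible schedule exists, or finds a schedule of cost at most $C$ and makespan at most $(2-\frac{k}{4m})T$. Its running time is $(m+1)^{O(k)}$ times a polynomial in the input size.*

Replacing $k$ by $4k$ gives the form stated in the introduction. We first record what the construction of [13] yields when large processing times are truncated.

**Lemma 2.2.** *Let $x$ be a fractional assignment, and let $\theta_i$ satisfy $\sum_{j:p_{ij}>\theta_i}x_{ij}\le1$ for each machine $i$. One can find in polynomial time a schedule of cost at most $c(x)$ with the following properties. Machine $i$ receives at most $\lceil\sum_jx_{ij}\rceil$ jobs, at most one of them takes longer than $\theta_i$, and its load is at most*

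$$\max\{p_{ij}:x_{ij}>0\}+\sum_j\min\{p_{ij},\theta_i\}\,x_{ij}.$$

**Proof.** As in [13], pour the fractions $x_{ij}$, in order of nonincreasing $p_{ij}$, into $\lceil\sum_jx_{ij}\rceil$ slots of capacity 1. This gives a fractional matching between jobs and slots that covers all jobs. Its support therefore contains an integral matching that covers all jobs and costs at most $c(x)$.

All jobs longer than $\theta_i$ lie in the first slot. The job matched to a slot $s\ge2$ is thus no longer than $\theta_i$, and no longer than any job in the full slot $s-1$. Its time is at most the average of $\min\{p_{ij},\theta_i\}$ over slot $s-1$. Sum over $s\ge2$ and add the job in the first slot. □

Let $L_i(x)$ be the total of $x_{ij}$ over the long pairs of machine $i$, and put $\eta=k/m$. Suppose that $x$ satisfies LP, and apply the lemma with $\theta_i=\frac12$. If $L_i(x)=0$, the load of machine $i$ is at most $\frac74$. In any case it is at most $2-\frac14L_i(x)$, since truncation shortens every long pair by more than $\frac14$. It therefore suffices to find a solution in which each $L_i(x)$ is either 0 or at least $\eta$.

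We search a tree whose nodes are partitions $(Z,F,U)$ of the machines. At the root, all machines are in $U$. Let $\mathrm{LP}(Z,F)$ be LP with the added constraints $L_i(x)=0$ for $i\in Z$ and $L_i(x)=1$ for $i\in F$.

**The algorithm** (at the node $(Z,F,U)$).

*Step 1.* If $\mathrm{LP}(Z,F)$ is infeasible, abandon the node. If it has a solution with $L_i(x)\ge\eta$ for all $i\in U$, round that solution by Lemma 2.2 and halt.

*Step 2.* Otherwise, use linear programming duality to find weights $u_i\ge0$, $i\in U$, of sum 1, such that $\sum_{i\in U}u_iL_i(x)<\eta$ for every solution of $\mathrm{LP}(Z,F)$. Order $U$ by nonincreasing weight, and let $U_b$ consist of its first $b$ machines.

*Step 3.* Create one child by moving the first machine of $U$ to $Z$. For every $b$ and every nonempty $S\subseteq U_b$ with $|S|<\eta b$, create a child by moving $S$ to $F$ and $U_b\setminus S$ to $Z$.

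**Proof of Theorem 2.1.** A schedule found in Step 1 has the required cost and makespan. Suppose that a feasible schedule exists, and let $H$ be the set of machines on which it uses a long pair. Call a node *consistent* if $F\subseteq H$ and $Z\cap H=\emptyset$. The root is consistent, and a consistent node is never abandoned.

Consider a consistent node that reaches Step 2. Write its weights as $u_1\ge u_2\ge\cdots$, with $u_{|U|+1}=0$. Then

$$0<\eta-\sum_{i\in U\cap H}u_i=\sum_b(u_b-u_{b+1})\bigl(\eta b-|H\cap U_b|\bigr).$$

Hence $|H\cap U_b|<\eta b$ for some $b$. If $H\cap U_b$ is empty, the first child is consistent. Otherwise the child with $S=H\cap U_b$ is consistent. Every step shrinks $U$, so the search finds a schedule.

It remains to count the nodes. Along a path from the root, the sets $U_b$ that are removed are disjoint. Hence $|F|<\eta m=k$ at every node. A node is determined by its depth, together with a list that gives, for each machine in $F$, the step at which it was moved and the value of $b$ at that step. There are at most $(m+1)(m^3+1)^k$ such descriptions. □

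## 3. Instances with few mixed machines

Fix $\delta>0$ and put $\tau=m^{-\delta}$. We divide the machines into three classes.

- *Class I:* all short pairs have time at most $\tau$.
- *Class II:* the machine is not in class I, and all short pairs have the same time.
- *Class III:* all other machines.

A machine is *mixed* if it is in class III and has a long pair.

**Theorem 3.1.** *For every fixed $\delta>0$, there is a randomized algorithm that never errs, runs in expected polynomial time, and has the following guarantee. On an instance with $r$ mixed machines, it either proves that no feasible schedule exists, or finds a schedule of cost at most $C$ and makespan at most*

$$\Bigl(2-\frac{m^{-\delta}}{4(r+1)}\Bigr)T.$$

If $m$ is bounded in terms of $\delta$, this follows from Theorem 2.1 with $k=m$. We may therefore assume that $m$ is sufficiently large. Set

$$\varepsilon=\frac{\tau}{r+1},\qquad \rho=\frac1{\lceil m^{\delta/2}\rceil},\qquad h=\Bigl\lceil\frac{24}{\delta}\Bigr\rceil,\qquad g=\frac1{(r+1)\lceil5\ln m\rceil}.$$

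For large $m$ we have $m\ge6$ and

$$\rho h\le m^{-\delta/4}\le\frac1{36},\qquad 3g\le\frac1{20(r+1)},\qquad \Bigl(\frac{\rho}{4h}-4\tau\Bigr)g\ge\varepsilon. \tag{1}$$

We shall obtain makespan $2-\varepsilon$.

### Bins

Replace each machine by two *bins* of capacity 1, its *seat* and its *tray*. A job has the same cost in a bin as on the machine.

- In class I, a job that is short on the machine may use the tray, with size $p_{ij}$. The other jobs allowed on the machine may use the seat, with size 1.
- In class II, let $p$ be the common short time and let $\kappa=\lfloor1/p\rfloor\ge2$. Every allowed job may use the seat, with size 1. Short jobs may also use the tray, with size $1/(\kappa-1)$.
- In class III, proceed as in class I. Add a dummy job of cost 0 that may use this seat, with size 1, or this tray, with size $\frac12$.

Every feasible schedule gives an integral assignment to bins with the same cost and all loads at most 1. In class II, a machine holds at most $\kappa$ jobs, and we seat a longest one. In class III, the dummy takes the seat unless another job needs it. In class I, the tray has load at most $\frac12$ whenever the seat is occupied.

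From now on, fractional assignments are to bins. Let $\ell_v(x)$ be the load of bin $v$. Let $I$ be the set of class I machines, and for $i\in I$ let $y_i(x)$ be the load of the seat of $i$. Define a tolerance $e_v$ to be $g\tau$ for class I trays, $g$ for class III trays, and 0 for all other bins. Let $P(\beta)$ be the set of fractional assignments with $\ell_v(x)\le1+\beta e_v$ for all $v$.

**Lemma 3.2.** *Let $x\in P(3)$ satisfy the following conditions.*

(a) *If $i\in I$ and $y_i(x)>0$, then the tray of $i$ has load at most $1-\varepsilon-\tau y_i(x)$.*

(b) *The tray of every mixed machine has load at most $1-\varepsilon$.*

*Then a schedule of cost at most $c(x)$ and makespan at most $2-\varepsilon$ can be found in polynomial time.*

**Proof.** Discard the dummies, merge the two bins of each machine, and apply Lemma 2.2.

In class I take $\theta_i=\tau$. The load is at most $\tau+1+3g\tau$ if $y_i(x)=0$, and at most $2-\varepsilon$ otherwise, by (a).

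In class II take $\theta_i=p$. The machine receives at most $\kappa$ jobs, so its load is at most $1+(\kappa-1)p\le2-p<2-\tau$.In class III take $\theta_i=\frac12$. The fraction of the dummy in the tray is at least the total fraction of real jobs in the seat. Hence $\sum_j\min\{p_{ij},\frac12\}x_{ij}$ is at most the load of the tray. The load of the machine is then at most $2-\varepsilon$ if it is mixed, by (b), and at most $\frac74+3g$ otherwise.

By (1), all these bounds are at most $2-\varepsilon$. □

### Rounding to multiples of $g$

Condition (a) is hard to meet when many seats carry tiny positive loads. We shall concentrate these loads, keeping a record of where each part came from. A *label* is a nonempty sequence $\pi$ of at most $h+1$ machines of $I$, with repetitions allowed. It *belongs to* its last machine. For a vector $W$ indexed by labels, let $W[i]$ be its total over the labels that belong to $i$.

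**Lemma 3.3.** *Let $x\in P(2)$, and let $\hat W\ge0$ satisfy $\hat W[i]\le y_i(x)$ for all $i\in I$. In expected polynomial time one can draw a fractional assignment $z$ and a vector $W\ge0$ with the following properties.*

(a) *$\mathbf E z=x$ and $\mathbf EW=\hat W$. All entries of $z$ and $W$ are multiples of $g$.*

(b) *$\ell_v(z)\le\ell_v(x)+e_v$ if $e_v>0$, and $\ell_v(z)\le1$ if $e_v=0$.*

(c) *$0\le y_i(z)-W[i]\le g\lceil(y_i(x)-\hat W[i])/g\rceil$ for $i\in I$.*

(d) *If $u$ has entries in $[0,1]$ and $u\cdot\hat W\le6$, then $\Pr[u\cdot W>12]\le m^{-10}$.*

**Proof.** We apply the cycle rounding of [7] to the following network. Each job is a source of $1/g$ units. Each bin is a directed path, which its jobs enter one at a time in order of nonincreasing size. A last arc of the path carries the total flow, and is followed by an arc to a common sink. For the seat of $i\in I$, this arc to the sink is replaced by parallel arcs. There is one for each label $\pi$ belonging to $i$, carrying $\hat W_\pi/g$, and one for the remainder. Thus $x/g$ defines a flow.

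All supplies are integral, so the arcs with fractional flow, if there are any, contain an undirected cycle. Push flow around it until an arc becomes integral, choosing the direction at random so that the expected change is zero. Repeat until the flow is integral. Every arc ends at the floor or the ceiling of its initial value. Scaling by $g$ gives $z$ and $W$, and proves (a) and (c).

In each bin, the total fraction of the $s$ largest jobs grows by at most $g$, for every $s$. Summation by parts shows that the load grows by at most $g$ times the largest size. If $e_v=0$, the capacity constraint bounds the total fraction in the bin by an integer, and this bound survives. This proves (b).

For (d), let $\phi_\pi$ be the piecewise linear function that agrees with $s\mapsto2^{u_\pi s}$ at the integers. Consider the product over all labels of $\phi_\pi$, evaluated at the flow on the arc of $\pi$. A cycle uses either no arc at the sink, or two, which move in opposite directions. The product is therefore concave along each push, and its expectation does not increase. Since $2^{u_\pi}-1\le u_\pi$, its initial value is at most $\exp(u\cdot\hat W/g)$. Markov's inequality gives

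$$\Pr[u\cdot W>12]\le e^{6/g}\,2^{-12/g}\le e^{-2/g}\le m^{-10}.\qquad\square$$

### Moves and the linear program

Fix a fractional assignment $a\in P(2)$, called the *base*. A *move* is a pair $d=(\lambda,f)$. Here $\lambda\ge0$ is indexed by the bins, $f\ge0$ is indexed by the allowed bin–job pairs, and

$$\sum_vf_{vj}=\sum_v\lambda_va_{vj}\ \text{ for all } j,\qquad s_v(d):=\lambda_v-\ell_v(f)\ge0\ \text{ for all } v.$$

The move takes the fraction $\lambda_v$ out of bin $v$ and reassigns the displaced jobs according to $f$. Write $\Delta(d)_{vj}=f_{vj}-\lambda_va_{vj}$ and $y_i(d)=y_i(f)$. Moves form a convex cone. If $\lambda\le\mathbf 1$, then $a+\Delta(d)$ is a fractional assignment, and

$$\ell_v(a+\Delta(d))=(1-\lambda_v)\ell_v(a)+\lambda_v-s_v(d)\le1+2e_v-s_v(d). \tag{2}$$

For $X\in P(0)$, the pair $[X]=(\mathbf 1,X)$ is a move with $\Delta([X])=X-a$.

The linear program $\mathrm{LP}(a)$ has as variables a vector $X$, a number $Y_\pi\ge0$ for each label, and a move $D_\pi$ for each label of length at most $h$. We write $\pi i$ for $\pi$ followed by $i$, and $\pi'\succeq\pi$ if $\pi$ is a prefix of $\pi'$, possibly equal to it. The constraints are

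$$X\in P(0),\qquad c(X)\le C,\qquad Y_{(i)}=y_i(X)\quad\text{for } i\in I, \tag{3}$$

$$s_v(D_\pi)\ge\tfrac12Y_\pi\quad\text{for the tray } v \text{ of the last machine of }\pi, \tag{4}$$

$$y_i(D_\pi)=Y_{\pi i}\quad\text{for } i\in I, \tag{5}$$

$$[X]-\sum_{|\pi|=l}D_\pi\ \text{ is a move}\quad\text{for } l=1,\dots,h, \tag{6}$$

$$\sum_{\pi'\succeq\pi,\ |\pi'|=l}\lambda_v(D_{\pi'})\le Y_\pi\quad\text{for all } v \text{ and } |\pi|\le l\le h. \tag{7}$$

Its size is polynomial, since $h$ is fixed. Informally, $D_\pi$ makes room in the tray of the last machine of $\pi$. In doing so it sends jobs to other seats, which are recorded by the labels $\pi i$. If $Y_\pi=0$, then (7) forces $D_\pi=0$, and we omit such labels from quotients by $Y_\pi$.

**Lemma 3.4.** *Let $O$ be the assignment to bins given by a feasible schedule. For every base $a$, the program $\mathrm{LP}(a)$ has a solution with $X=O$.*

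**Proof.** For $\lambda\ge0$ put $f(\lambda)_{vj}=O_{vj}\sum_{v'}\lambda_{v'}a_{v'j}$. The load vector of $f(\lambda)$ is $A\lambda$ for a nonnegative matrix $A$, and $f(\mathbf 1)=O$. For $i\in I$, let $b_i$ have the entry $\frac12y_i(O)$ at the tray of $i$, and zeros elsewhere. A class I tray is at most half full when its seat is occupied, so $A\mathbf 1+\sum_ib_i\le\mathbf 1$.

By induction, all partial sums of $\sum_{s\ge0}A^s\sum_ib_i$ are at most $\mathbf 1$. Hence $\lambda^i=\sum_{s\ge0}A^sb_i$ converges, and $d_i=(\lambda^i,f(\lambda^i))$ is a move with $s(d_i)=b_i$. The difference $[O]-\sum_id_i$ is also a move, because $\sum_i\lambda^i\le\mathbf 1$ and $\mathbf 1-A\mathbf 1-\sum_ib_i\ge0$. In particular,

$$\sum_{i'}y_i(d_{i'})\le y_i(O)\le1. \tag{8}$$

Set $Y_{(i)}=y_i(O)$. For $\pi$ belonging to $i'$, set $D_\pi=Y_\pi d_{i'}$ and $Y_{\pi i}=y_i(D_\pi)$. Then (3) and (5) hold. By (8), $Y_\pi>0$ implies that the seat of the last machine of $\pi$ is occupied in $O$, which gives (4).

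Fix a label $\pi$, or the empty sequence with $Y_\pi=1$. Induction on $l$, using (8), shows that the extensions of $\pi$ of length $l$ that belong to a given machine have total weight at most $Y_\pi$. Thus the sum of $D_{\pi'}$ over all extensions of length $l$ equals $\sum_i\gamma_id_i$, with $0\le\gamma_i\le Y_\pi$. This gives (6) and (7). □

### Chains

Let $x^0\in P(1)$. Suppose that we have a base $a$ and a solution of $\mathrm{LP}(a)$ such that

$$y_i(x^0)\le6Y_{(i)}\quad\text{for all } i\in I. \tag{9}$$

A *draw from $x^0$* is an application of Lemma 3.3 to $x^0$, with $\hat W_{(i)}=y_i(x^0)$ and all other entries zero. Take such a draw, and call its label vector $W^0$. With $a$ held fixed, we construct a *chain* of assignments $z_1,\dots,z_h$ that makes room for the seat loads of this draw.

Let $w_t=6(\rho h)^t$. For $t=1,\dots,h$, define

$$S_t=\rho\sum_\pi W^{t-1}_\pi\frac{D_\pi}{Y_\pi},\qquad R_t=w_t[X]-\mathbf ES_t,\qquad M_t=S_t+R_t,$$

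$$\hat W^t_{\pi i}=\rho\,W^{t-1}_\pi\frac{Y_{\pi i}}{Y_\pi},\qquad \hat W^t_{(i)}=y_i(R_t).$$

The chain *breaks* at the first $t$ for which $\lambda_v(M_t)>\frac12$ for some $v$. If it has not broken at or before $t$, apply Lemma 3.3 to $a+\Delta(M_t)$ and $\hat W^t$ to obtain $z_t$ and $W^t$. Otherwise, for the sake of the analysis, set $W^t=\hat W^t$. The chain *succeeds* if it never breaks and $W^h=0$.

We check that this is well defined. The vector $W^t$ is supported on labels of length at most $t+1$. Since $\mathbf EW^t=\mathbf E\hat W^t$, all the expectations can be computed by a linear recursion. We claim that every $R_t$ is a move and that

$$\mathbf EW^t_\pi\le w_tY_\pi. \tag{10}$$

For $t=0$, (10) is (9). If it holds for $t-1$, then $\mathbf ES_t=\sum_\pi\gamma_\pi D_\pi$ with $0\le\gamma_\pi\le w_t/h$. Hence

$$R_t=\frac{w_t}h\sum_{l=1}^h\Bigl([X]-\sum_{|\pi|=l}D_\pi\Bigr)+\sum_{|\pi|\le h}\Bigl(\frac{w_t}h-\gamma_\pi\Bigr)D_\pi$$

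is a move by (6). It satisfies $\lambda(R_t)\le w_t\mathbf 1$ and $y_i(R_t)\le w_tY_{(i)}$, and (10) follows for $t$. Finally, $\hat W^t[i]=y_i(M_t)$ by (5). Together with (2), this shows that Lemma 3.3 applies, and that $z_t\in P(3)$.

Let $c_{\min}$ be the minimum cost over $P(3)$. Put $\hat c(x)=c(x)-c_{\min}$ and $\Gamma=C-c_{\min}$.

**Lemma 3.5.** *The chain succeeds with probability at least $1-m^{-3}$. For each $t$,*

$$\mathbf E\bigl[\hat c(z_t)\,\mathbf 1_{\mathrm{success}}\bigr]\le(1-w_t+m^{-2})\,\hat c(a)+w_t\Gamma.$$

**Proof.** For each bin $v$ and integer $s\ge0$, define

$$u^{s,v}_\pi=\frac1{Y_\pi}\sum_{\pi'\succeq\pi,\ |\pi'|=|\pi|+s}\lambda_v(D_{\pi'}).$$

We take this to be 0 if $|\pi|+s>h$ or $Y_\pi=0$. By (7) these numbers lie in $[0,1]$. By (6), $\sum_iY_{(i)}u^{s,v}_{(i)}\le1$. By definition, $\sum_iY_{\pi i}u^{s,v}_{\pi i}=Y_\pi u^{s+1,v}_\pi$. Putting $G_t=\max_{s,v}u^{s,v}\cdot W^t$, we obtain

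$$u^{s,v}\cdot\hat W^t\le\rho G_{t-1}+w_t,\qquad \lambda_v(M_t)\le\rho G_{t-1}+w_t. \tag{11}$$

At most $2mh$ of the vectors $u^{s,v}$ are nonzero. By (9) and Lemma 3.3(d), $G_0\le12$ except with probability $2hm^{-9}$. Whenever $G_{t-1}\le12$, the right-hand sides in (11) are at most $18\rho h\le\frac12$. The chain then does not break at $t$, and $G_t\le12$ except with probability $2hm^{-9}$. So the chain breaks with probability at most $2h^2m^{-9}$.

By (3), (5) and (6), the labels of any one length have total weight $\sum Y_\pi\le m$. If the chain does not break and $W^h\ne0$, then some entry of $W^h$ is at least $g$. By (10) and (1), this has probability at most

$$\frac{w_h(h+1)m}{g}\le\frac{6(h+1)m^{-5}}{g}=O(m^{-4}\log m).$$

The first assertion follows for large $m$.

For the cost, note that $G_t\le m$ always holds. If $W^t$ comes from Lemma 3.3, its entries sum to at most $m$ by part (c). Otherwise the bound follows inductively from (11). Hence $\lambda(M_t)\le m\mathbf 1$ always.

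Let $B_t$ be the event that the chain breaks at or before $t$. Then $N=\mathbf E[M_t\mathbf 1_{B_t}]$ is a move with $\lambda(N)\le m^{-2}\mathbf 1$. By (2), $a+m^2\Delta(N)$ lies in $P(2)$, so

$$c(\Delta(N))\ge-m^{-2}\hat c(a).$$

Now use $\hat c\ge0$ on $P(3)$, Lemma 3.3(a), and the identity $\mathbf EM_t=w_t[X]$:

$$
\begin{aligned}
\mathbf E[\hat c(z_t)\mathbf 1_{\mathrm{success}}]
&\le\mathbf E\bigl[\bigl(\hat c(a)+c(\Delta(M_t))\bigr)(1-\mathbf 1_{B_t})\bigr]\\
&\le\hat c(a)+w_t\bigl(c(X)-c(a)\bigr)-c(\Delta(N)).
\end{aligned}
$$

Since $c(X)\le C$, the second assertion follows. □

### Choosing $x^0$

Condition (9) ties $x^0$ to a linear program whose base will itself be drawn from $x^0$. We resolve this by guessing the seat loads and correcting the guess by projections, as in the relaxation method for linear inequalities [1].

Let $J$ consist of an index 0 and the machines that are currently mixed. A *witness for* 0 is any feasible schedule. A *witness for* $k\in J\setminus\{0\}$ is a feasible schedule that uses a long pair on machine $k$. In such a schedule the tray of $k$ has load at most $\frac34$, including the dummy. Let $P^k$ be the set of $X\in P(0)$ with $c(X)\le C$ in which, if $k\ne0$, the tray of $k$ has load at most $\frac34$. Define

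$$K^k=\{y(X):X\in P^k\},\qquad K(a)=\{y(X):X\text{ is part of a solution of }\mathrm{LP}(a)\}.$$

If $O$ is a witness for $k$, then $y(O)$ lies in $K^k$, and by Lemma 3.4 in every $K(a)$.

For each $k\in J$ we keep a guess $\xi^k\in[0,1]^I$, initially 0. To *test* $\xi^k$ against one of these sets, compute its Euclidean projection onto the set. This is a convex quadratic program, solvable in polynomial time [8]. The test is passed if the distance is at most $1/m$. Otherwise replace $\xi^k$ by the projection, rounded to the nearest multiples of $1/(4m^3)$.

If $O$ is a witness for $k$, the projection lowers $\|\xi^k-y(O)\|^2$ by at least $1/m^2$, and the rounding raises it by at most $1/(4m^2)$. Its initial value is at most $m$. So if the set is empty, or if $\xi^k$ is replaced more than $2m^3$ times, then $k$ has no witness. If $k=0$, we then report that no feasible schedule exists. If $k\ne0$, we delete the long pairs of machine $k$ and remove it from $J$. The parameters and the classes are not recomputed after a deletion.

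The algorithm repeats the following trial. A failed test or a deletion is called a *correction*, and ends the trial at once.

**The algorithm** (one trial).

*Step 1.* For each $k\in J$, test $\xi^k$ against $K^k$. Let $X^0$ be the average of the points of the sets $P^k$ that attain the projections. Let $x^{\min}$ minimize the cost over $P(3)$, and put $x^0=(1-\frac1m)X^0+\frac1mx^{\min}$.

*Step 2.* Make two independent draws from $x^0$, giving assignments $a^1$ and $a^2$.

*Step 3.* Do the following for each $a\in\{a^1,a^2\}$. Test every $\xi^k$ against $K(a)$, and average the solutions that attain the projections. For each $i\in I$ whose seat still has an allowed job, look for a solution of $\mathrm{LP}(a)$ with $Y_{(i)}=1$. If there is none, delete the pairs of that seat. If all are found, average them as well. Choose the midpoint of the two averages, or the first average if there is no such seat.

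*Step 4.* Build one chain with base $a^1$, starting from the second draw. Build another with base $a^2$, starting from the first draw.

*Step 5.* If both chains succeed, let $\bar x$ be the average of their $2h$ assignments. If $c(\bar x)\le C$, round $\bar x$ by Lemma 3.2 and halt.

**Proof of Theorem 3.1.** No deletion removes a pair used by a feasible schedule; for Step 3 this follows from Lemma 3.4. A report of infeasibility is therefore correct. There are $O(m^4)$ corrections in all.

We first verify that the chains are defined. Since $m\ge3$, we have $x^0\in P(1)$, and hence $a^1,a^2\in P(2)$. Let $X'$ be the vector $X$ of the first average in Step 3. Both $y(X^0)$ and $y(X')$ are within distance $1/m$ of the average of the guesses. Thus $y_i(x^0)\le y_i(X')+3/m$. If the seat of $i$ has an allowed job, the chosen solution has $Y_{(i)}\ge\frac12y_i(X')+\frac1{2m}$. Otherwise $y_i(x^0)=0$. This proves (9).

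Next we show that $\bar x\in P(3)$ satisfies the conditions of Lemma 3.2. Fix $i\in I$, and let $\Omega_i$ be the total of $W^t[i]$ over both chains and $t=0,\dots,h-1$. It is a multiple of $g$.

In a chain with base $a$, the seat load $y_i(a)$ is a multiple of $g$, and equals $W^0[i]$ of the other chain. Moreover,

$$y_i(a+\Delta(M_t))-\hat W^t[i]\le y_i(a).$$

Lemma 3.3(c) therefore gives $y_i(z_t)\le y_i(a)+W^t[i]\le\Omega_i$, where for $t=h$ we use $W^h=0$. Hence $y_i(\bar x)\le\Omega_i$.

For the tray $v$ of $i$, constraint (4) gives $s_v(M_t)\ge\frac12\rho W^{t-1}[i]$. By (2) and Lemma 3.3(b),

$$\ell_v(\bar x)\le1+3g\tau-\frac{\rho}{4h}\Omega_i.$$

If $y_i(\bar x)>0$, then $\Omega_i\ge g$, and by (1),

$$\ell_v(\bar x)+\tau y_i(\bar x)\le1-\Bigl(\frac{\rho}{4h}-4\tau\Bigr)\Omega_i\le1-\varepsilon.$$

This is condition (a).

Now let $v$ be the tray of a machine that is still mixed. Its load in $X^0$ is at most $1-\frac1{4(r+1)}$. Its load in either base is therefore at most $1-\frac1{5(r+1)}+2g$. Since $\lambda_v(M_t)\le\frac12$, the equality in (2) and Lemma 3.3(b) give

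$$\ell_v(z_t)\le1-\frac1{10(r+1)}+3g\le1-\frac1{20(r+1)}\le1-\varepsilon.$$

This is condition (b). So every schedule that is output has cost at most $C$ and makespan at most $2-\varepsilon$.

It remains to bound the number of trials. Consider a trial that reaches Step 2. For each of the two bases,

$$\mathbf E\,\hat c(a)=\hat c(x^0)\le\Bigl(1-\frac1m\Bigr)\Gamma.$$

Step 3 treats each base deterministically and without reference to the other. For the analysis, regard the chain with base $a$ as built whenever $a$ itself causes no correction. The other draw is independent of $a$, so Lemma 3.5 applies conditionally on $a$.

Let $\mathcal E$ be the event that there is no correction and both chains succeed. Since $\hat c\ge0$ on $P(3)$, $w_t\le\frac16$ and $m\ge6$, each of the $2h$ assignments satisfies

$$\mathbf E[\hat c(z_t)\mathbf 1_{\mathcal E}]\le\Bigl((1-w_t+m^{-2})\bigl(1-\tfrac1m\bigr)+w_t\Bigr)\Gamma\le\Bigl(1-\frac1{2m}\Bigr)\Gamma.$$

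The same bound holds for their average $\bar x$. By Markov's inequality, the probability that $\mathcal E$ occurs and $c(\bar x)>C$ is at most $1-\frac1{2m}$. If $\Gamma=0$, this probability is 0. The probability that a chain is built and does not succeed is at most $2m^{-3}$.

Each trial therefore makes a correction or halts with probability at least $\frac1{4m}$, and the expected number of trials is $O(m^5)$. The guesses lie on a fixed grid and $h$ is constant, so all numbers have polynomial length and each trial takes expected polynomial time. □

**Remark.** The dependence on $r$ comes from Lemma 3.3(b). Rounding disturbs a class I tray by only $g\tau$, which is small compared with the room created for a seat load of $g$. On a mixed machine the disturbance can be of order $g$. We cover it instead by reserving room in $X^0$, and this is what forces $g=O(1/(r+1))$.

**Corollary 3.6.** *Suppose that each machine has at most two distinct finite processing times, which may differ from machine to machine. For every fixed $\delta>0$, if a feasible schedule exists, then a schedule of cost at most $C$ and makespan at most $(2-\frac14m^{-\delta})T$ can be found in expected polynomial time.*

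**Proof.** A machine with a long pair has at most one short processing time, so $r=0$. □

## 4. Minimizing a combined objective function

Shmoys and Tardos [13] also obtain the factor 2 for minimizing the cost plus $\mu$ times the makespan, where $\mu>0$. Their result allows variable speeds. We improve the factor for fixed processing times. Assume that the finite processing times are positive integers and that the costs are nonnegative integers.

**Theorem 4.1.** *For every fixed $k$ and all $m\ge k$, this objective has a deterministic polynomial-time $(2-\frac k{8m})$-approximation algorithm. If each machine has at most two distinct finite processing times, then for every fixed $\delta>0$ it has a $(2-\frac18m^{-\delta})$-approximation algorithm with expected polynomial running time.*

**Proof.** Let $2-\gamma$ be the factor in Theorem 2.1 or Corollary 3.6, respectively. Try as $T$ each power of $1+\frac14\gamma$ from 1 up to the first one that exceeds $n$ times the largest finite processing time. For each $T$, bisect over integer budgets $C$, moving up only when the algorithm proves infeasibility. If any schedule of makespan at most $T$ exists, this yields a schedule of makespan at most $(2-\gamma)T$ that is no more expensive than the cheapest such schedule. Return the best schedule found.

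Let an optimal schedule have cost $C^*$ and makespan $T^*$. One of the values tried satisfies $T^*\le T\le(1+\frac14\gamma)T^*$. The corresponding schedule has cost at most $C^*$ and makespan at most $(2-\frac12\gamma)T^*$. Since $C^*\ge0$, the theorem follows. □
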